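\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\newcommand{\RK}{\mathsf{R}_3\mathsf{+}}
\newcommand{\SR}{\mathsf{SR}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Third-Level Relaxations of KKT Conditions Can Outperform Linearly Many Levels of the Lasserre Hierarchy for Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For quadratic programs with a bounded feasible region, first-order optimality conditions are known to leave the RLT and SDP-RLT bounds unchanged. We show that, one level higher, they can give an exponential advantage. We construct box-constrained quadratic programs in $N$ variables for which the third-level RLT relaxation of the KKT system, a linear program of size $O(N^3)$, is exact. Without the KKT conditions, the Lasserre hierarchy misses the optimal value of these programs by a constant fraction of the range of the objective function up to level $\Omega(N)$. The third level is the lowest at which this can happen, and the linear order is the highest possible. We also show that the optimality conditions cannot be replaced by valid inequalities. A semidefinite relaxation whose feasible region is independent of the objective function needs size $2^{\Omega(N^{1/7})}$ to dominate this linear program. Unless Blum integers can be factored by polynomial-size circuits, no continuous polynomial-time lower bound dominates it.

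\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20, 90C26, 90C22, 90C23, 90C46
\end{abstract}

\section{Introduction}

We study lower bounds for the box-constrained quadratic program
\[
\tag{$\mathsf{QP}$}\label{QP} \nu^*(q)=\min\{q(x): x\in[0,1]^N\},
\]
where $q$ is a possibly nonconvex polynomial of degree at most two.

Every minimizer of \eqref{QP} satisfies the Karush--Kuhn--Tucker (KKT) conditions, so these conditions can be added before a relaxation is formed. \Yildirim~\cite{Y} proved that, on any polytope, this improves neither the bound of the reformulation-linearization technique (RLT) nor that of its semidefinite strengthening (SDP-RLT). Both relaxations multiply at most two constraints at a time. They are the second levels of the RLT hierarchy and of the Lasserre hierarchy.

This raises a broader question. Do optimality conditions give convex relaxations any power that cannot be recovered by going a few levels higher, or by adding other valid inequalities? We show that they do, starting at the very next level. Let $(\RK)$ denote the linear program obtained by multiplying up to three constraints of the KKT system. Our results are the following.

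\begin{enumerate}
\item Objective terms of arbitrarily small weight act as hard constraints in $(\RK)$. With such terms, the relaxation enforces prescribed linear inequalities that hold at the approximate KKT points of small subsystems (see Proposition~\ref{prop:design}).

\item There are instances of \eqref{QP}, with polynomially bounded integer data after scaling, on which $(\RK)$ is exact while $\Omega(N)$ levels of the Lasserre hierarchy leave a constant relative gap (see Theorem~\ref{thm:main}). This is our main result.

\item Every objective-independent semidefinite relaxation that dominates $(\RK)$ has size $2^{\Omega(N^{1/7})}$ (see Theorem~\ref{thm:sdp}). At the second level, the ordinary RLT relaxation already suffices~\cite{Y}.

\item If a polynomial-time lower bound dominates $(\RK)$ and is upper semicontinuous in $q$, then Blum integers can be factored by polynomial-size circuits (see Theorem~\ref{thm:er}). This covers every tractable objective-independent convex relaxation.
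\end{enumerate}

Sections~\ref{sec:lit} and~\ref{sec:not} cover earlier work and notation. Section~\ref{sec:relax} defines the two hierarchies, and Section~\ref{sec:design} develops the construction behind all of our results. The comparison with the Lasserre hierarchy is in Section~\ref{sec:main}, and the comparison with arbitrary relaxations is in Section~\ref{sec:indep}. We close with some remarks in Section~\ref{sec:conc}.

\subsection{Literature Review}\label{sec:lit}

Relaxed KKT conditions are used in finite branch-and-bound methods for quadratic programming~\cite{BV,CB}. At the root node, the known comparisons are negative. Burer and Chen~\cite{BC} showed that certain first- and second-order conditions do not improve the Shor relaxation of \eqref{QP}, and \Yildirim~\cite{Y} obtained the results described above.

In polynomial optimization, gradient and KKT equations can make a hierarchy exact at a finite level when the plain hierarchy converges only in the limit~\cite{NDS,DNP,Nie}. In fixed dimension, however, the plain hierarchy on the box has error $O(1/d^2)$ at level $d$~\cite{LS}, so this phenomenon gives no persistent gap. We know of no earlier result separating a fixed KKT level from a growing plain level by a fixed fraction of the objective range.

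Our lower bounds for the plain relaxations rest on existing work. Linear level bounds for systems of parity equations go back to Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}. Building on~\cite{DFHT}, Hopkins and Lin~\cite{HL} obtained such systems from good quantum LDPC codes~\cite{PK,LZ}. We use the codes of Dinur, Hsieh, Lin, and Vidick~\cite{DHLV}. Their distance is proved by applying graph expansion to a locally minimal error, and we carry out a version of that argument inside $(\RK)$, with the KKT conditions supplying local minimality. For general semidefinite relaxations we use a theorem of Lee, Raghavendra, and Steurer~\cite{LRS}; see~\cite{KL} for recent progress on such bounds.

The idea of encoding a circuit in the KKT conditions of a quadratic program through rapidly decreasing weights is taken from Fearnley, Goldberg, Hollender, and Savani~\cite{FGHS}. They analyze actual KKT points, whereas we must control every feasible solution of a linear relaxation. A related theme in proof complexity is that optimality-based inference rules can be very strong~\cite{KT}.

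\subsection{Notation}\label{sec:not}

We write $\bar w=1-w$. A \emph{literal} is a variable $w$ of \eqref{QP} or its complement $\bar w$. The norm $\|P\|$ of a polynomial is the sum of the absolute values of its coefficients. In particular, the range of $q$ over the box has length at most $\|q\|$. Affine functions involve only the variables of \eqref{QP}, and never the multipliers. The letters $c$ and $C$ denote positive quantities that may change from line to line.

\section{Optimality Conditions and Two Hierarchies}\label{sec:relax}

We first define the relaxations to be compared and then record what the optimality conditions imply at the third level.

\subsection{The Relaxations}

The KKT system of \eqref{QP} is
\begin{equation}\label{kkt}
\partial q/\partial x_i-y_i+z_i=0,\qquad x_iy_i=0,\qquad \bar x_iz_i=0,\qquad x_i,\bar x_i,y_i,z_i\ge0,
\end{equation}
for $i=1,\dots,N$. Its level-$r$ RLT relaxation~\cite{SA}, denoted by $(\mathsf R_r\mathsf{+})$, minimizes $L(q)$ over linear functionals $L$ on polynomials of degree at most $r$ in $(x,y,z)$ such that
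\begin{itemize}
\item $L(1)=1$, and $L$ is nonnegative on every product of at most $r$ literals and multipliers;
\item $L$ vanishes on every multiple, of degree at most $r$, of an equation in \eqref{kkt}.
\end{itemize}
This is a linear program of size $O(N^r)$ for fixed $r$. Evaluation at a minimizer and its multipliers is feasible, so its value satisfies $\nu_{\mathsf R_r\mathsf{+}}(q)\le\nu^*(q)$.

The level-$d$ Lasserre relaxation~\cite{Las}, denoted by $(\SR_d)$, minimizes $L(q)$ over linear functionals on polynomials of degree at most $d$ in $x$ such that $L(1)=1$ and
\[
L(h^2m_1\cdots m_j)\ge0\quad\text{for all polynomials $h$ and literals $m_1,\dots,m_j$ with }2\deg h+j\le d.
\]
This is the strong form of the hierarchy, which includes all RLT products. The relaxations $(\mathsf R_2\mathsf{+})$ and $(\SR_2)$ are called $(\mathsf{R+})$ and $(\SR)$ in~\cite{Y}, and Corollary~1 of that paper implies
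\begin{equation}\label{level2}
\nu_{\mathsf R_2\mathsf{+}}(q)\le\nu_{\SR_2}(q)\quad\text{for every }q.
\end{equation}

\subsection{Consequences at the Third Level}

Given a feasible $L$ for $(\RK)$, we write $\la P\ra=L(P)$. Since $m+\bar m=1$, a literal in the statements below may be replaced by $1$. Moreover, if a product of at most two literals and multipliers has value zero, then so does its product with a further literal.

A \emph{derivative} of a variable $w$ is a positive multiple $g$ of $\partial q/\partial w$. We scale the multipliers $y,z$ of $w$ so that the first equation in \eqref{kkt} reads $g=y-z$, and we call $g$ \emph{enforced} if $\la z\ra=0$. For an affine function $\ell$, we write $\ell\succeq0$ if $\ell$ is a nonnegative combination of literals and enforced derivatives. This holds, in particular, if $\ell$ is nonnegative on the box.

\begin{lemma}\label{lem:basic}
Let $g$ be a derivative of $w$ with multipliers $y,z$. Let $m$ be a literal, and let $\ell,\ell'\succeq0$.
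\begin{enumerate}
\item[(i)] $\la awg\ra=-\la az\ra$ and $\la a\bar wg\ra=\la ay\ra$ for every polynomial $a$ of degree at most one in the variables and multipliers.
\item[(ii)] $\la yz\ra=0$ and $\la mg^2\ra\ge0$.
\item[(iii)] $\la m\ell\ell'\ra\ge0$, $\la\ell y\ra\ge0$, and $\la\ell z\ra\ge0$. In particular, $\la\ell wg\ra\le0\le\la\ell\bar wg\ra$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace $g$ by $y-z$ and use $wy=\bar wz=0$.

For (ii), we have $\la yz\ra=\la wyz\ra+\la\bar wyz\ra=0$. Hence $\la myz\ra=0$ and $\la mg^2\ra=\la my^2\ra+\la mz^2\ra\ge0$.

For (iii), consider first an enforced derivative $g'=y'-z'$. Then $\la z'P\ra=0$ for every quadratic $P$ in the variables of \eqref{QP}. Taking $a=z'$ in (i) shows that $\la z'b\ra=0$ for every multiplier $b$. Thus $\la mbg'\ra=\la mby'\ra\ge0$ whenever $b$ is a literal or a multiplier. It follows that $\la mb\ell\ra\ge0$ for all such $b$ and all $\ell\succeq0$. Finally, $\la m\ell g'\ra=\la m\ell y'\ra\ge0$, and taking nonnegative combinations gives $\la m\ell\ell'\ra\ge0$.
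\end{proof}

If $m,m'$ are literals with $\la mm'\ra>0$, the \emph{mean given $mm'$} is the point $\chi$ defined by $\ell(\chi)=\la mm'\ell\ra/\la mm'\ra$ for all affine $\ell$. By Lemma~\ref{lem:basic}, it lies in the box and satisfies $\ell(\chi)\ge0$ whenever $\ell\succeq0$. Furthermore, for a derivative $g$ of $w$,
\begin{equation}\label{mean}
m'=w\ \Longrightarrow\ g(\chi)\le0,\qquad\qquad m'=\bar w\ \Longrightarrow\ g(\chi)\ge0.
\end{equation}

\section{Small Objective Terms as Hard Constraints}\label{sec:design}

The KKT conditions of a variable are unaffected if its partial derivative is multiplied by a small positive number. In this section we use this invariance to impose constraints on $(\RK)$ while barely changing the objective function.

\subsection{Local Inequalities}

Fix an integer $k$ and a rational tolerance $\rho\in(0,1/10]$. Implied constants may depend on both. A \emph{design} consists of the following data.
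\begin{itemize}
\item A quadratic function $f$ of some \emph{original variables} $x$, and a vertex $x^*$ of their box. We put $g_{x_i}=\partial f/\partial x_i$.
\item An ordered list of \emph{test variables} $w$, each with an affine function $g_w$ of the original variables and the earlier test variables.
\item A list of \emph{local inequalities}, as defined next.
\end{itemize}
The \emph{rule} of an original or test variable $w$ is the condition
\[
g_w>\rho\ \Longrightarrow\ w=0,\qquad\qquad g_w<-\rho\ \Longrightarrow\ w=1.
\]
A local inequality is an affine function $\ell$, together with a set $\mathsf V$ of variables, such that $\ell\ge0$ at every point of the box that obeys the rules of $\mathsf V$. Its \emph{window} $\mathsf U$ consists of $\mathsf V$ and the variables occurring in $\ell$ or in some $g_w$ with $w\in\mathsf V$. We require that $|\mathsf U|$, $\|\ell\|$, and $\|g_w\|$ for $w\in\mathsf V$ be at most $k$.

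A test variable is \emph{terminal} if it occurs in no function $g_w$ and in no window. The \emph{depth} of the design is the length of the longest sequence of test variables in which each occurs in the function of the next.

\begin{proposition}\label{prop:design}
For a design with $s$ local inequalities, there is a quadratic function $p$ of the original variables, the test variables, and $O(s)$ further variables with the following properties. Let $\epsilon>0$ satisfy $\epsilon\|p\|\le\rho/4$, and let $q=f+\epsilon p$. Then $\nu^*(q)\le f(x^*)$, and
\begin{enumerate}
\item[(i)] every original or test variable $w$ has a derivative that differs from $g_w$ by at most $\rho/2$ on the box, and $g_w$ itself is a derivative if $w$ is terminal;
\item[(ii)] every feasible solution of $(\RK)$ satisfies $\la p\ra\ge0$, and $\ell\succeq0$ for each local inequality $\ell$.
\end{enumerate}
Suppose further that, for nonterminal test variables $w$, the function $g_w$ has at most $k$ variables and norm at most $k$. Suppose that $B$ bounds the norms and a common denominator of the test functions and local inequalities. If the depth is $D$ and there are $N$ variables in total, then $\|p\|$ and a common denominator of its coefficients are at most $2^{O(D)}(NB)^{O(1)}$.
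\end{proposition}

\begin{proof}
\emph{Construction.} For each local inequality $\ell$, append a terminal test variable $u$ with $g_u=\ell$. Extend $x^*$ to the test variables in order, setting $w^*=1$ if $g_w(x^*)<0$ and $w^*=0$ otherwise. For a set $\mathsf S$ of variables, let $\dist_{\mathsf S}=\sum_{w\in\mathsf S}|w-w^*|$, which is a sum of literals.

For each test variable $w$, with $\mathsf S$ the set of variables in $g_w$, define the term
\[
T_w=(w-w^*)\,g_w(x^*)+w\,\bigl(g_w-g_w(x^*)\bigr)+\|g_w\|\dist_{\mathsf S}.
\]
Then $\partial T_w/\partial w=g_w$. The term vanishes at $x^*$ and is a nonnegative combination of products of at most two literals, so $\la T_w\ra\ge0$.

For each local inequality, with window $\mathsf U$, let $h=1/\lceil2k/\rho\rceil$ and $\Gamma=\{0,h,2h,\dots,1\}^{\mathsf U}$. Write $x_{\mathsf U}$ for the vector of variables in $\mathsf U$. For each $\gamma\in\Gamma$, introduce a variable $t_\gamma$ and the affine function
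\[
a_\gamma=\frac{|x_{\mathsf U}-\gamma|^2-|x_{\mathsf U}-x^*_{\mathsf U}|^2}{2|\mathsf U|},
\]
where $|\cdot|$ is the Euclidean norm. Its values on the box lie in $[-\frac12,\frac12]$. Define the term
\[
T_\ell=\Bigl(\sum_\gamma t_\gamma-\tfrac12\Bigr)^2+\sum_\gamma t_\gamma a_\gamma+|\Gamma|\dist_{\mathsf U},
\qquad\text{so that}\qquad
g_\gamma:=\frac{\partial T_\ell}{\partial t_\gamma}=2\sum_{\gamma'}t_{\gamma'}-1+a_\gamma .
\]
For $\gamma^*=x^*_{\mathsf U}$ we have $a_{\gamma^*}=0$. Hence $T_\ell$ vanishes at $x^*$ if $t_{\gamma^*}=\frac12$ and the other $t_\gamma$ are zero.

We say that $T_w$ \emph{owns} $w$, that $T_\ell$ owns the variables $t_\gamma$, and that each term \emph{reads} its other variables. Assign weights in reverse order by
\[
\omega_T=1+\Bigl\lceil\frac4\rho\sum_{T'}\|T'\|\,\omega_{T'}\Bigr\rceil,
\]
where $T'$ ranges over the terms that read a variable owned by $T$. Let $p=\sum_T\omega_TT$. All terms vanish at one extension of $x^*$, so $\nu^*(q)\le f(x^*)$.

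\emph{Part (i).} A partial derivative of a quadratic $P$ is at most $2\|P\|$ in absolute value on the box. Thus (i) follows from the choice of weights for test variables, and from $\epsilon\|p\|\le\rho/4$ for original variables. No term reads $t_\gamma$, so $g_\gamma$ is a derivative of $t_\gamma$.

\emph{Part (ii).} The square in $T_\ell$ equals $g_{\gamma^*}^2/4$, which has nonnegative value by Lemma~\ref{lem:basic}(ii). The rest of $T_\ell$ is a nonnegative combination of products of at most two literals, because $a_\gamma(x^*)\ge0$ and the linear coefficients of $a_\gamma$ lie in $[-1,1]$. Therefore $\la p\ra\ge0$.

Fix a local inequality $\ell$. We first show that every $g_\gamma$ is enforced. Let $y,z$ be the multipliers of $t_\gamma$. On the box, $g_\gamma\ge\frac12-2\bar t_\gamma$. Hence
\[
\tfrac12\la z\ra=\la z(\tfrac12-2\bar t_\gamma)\ra\le\la zg_\gamma\ra=\la zy\ra-\la z^2\ra\le0.
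\]
Thus $g_\gamma\succeq0$ for every $\gamma$. The case $\gamma=\gamma^*$ gives
\begin{equation}\label{cover}
2\sum_\gamma t_\gamma-1\succeq0.
\end{equation}

Let $m$ be a literal with $\la mt_\gamma\ra>0$, and let $\chi$ be the mean given $mt_\gamma$. By \eqref{mean}, $g_\gamma(\chi)\le0\le g_{\gamma'}(\chi)$ for all $\gamma'$. So $\gamma$ is a grid point nearest to $\chi_{\mathsf U}$, and the two differ by at most $h/2$ in each coordinate.

We claim that $\chi$ obeys the rule of every $w\in\mathsf V$. Suppose that $g_w(\chi)>\rho$ and $\la t_\gamma w\ra>0$. The mean $\chi'$ given $t_\gamma w$ is also within $h/2$ of $\gamma$ on $\mathsf U$, so $g_w(\chi')>\rho-kh\ge\rho/2$. By (i), a derivative of $w$ is positive at $\chi'$, which contradicts \eqref{mean}. Hence $g_w(\chi)>\rho$ implies $\la t_\gamma w\ra=0$, and so the $w$-coordinate of $\chi$ is zero. The other half of the rule follows in the same way, using $\bar w$.

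By the claim, $\ell(\chi)\ge0$. Thus $\la mt_\gamma\ell\ra\ge0$ for all literals $m$ and all $\gamma$. Take $m=u$, and let $z_u$ be the upper multiplier of $u$. Since $\ell$ is a derivative of $u$, Lemma~\ref{lem:basic} and \eqref{cover} give
\[
\la z_u\ra\le2\sum_\gamma\la t_\gamma z_u\ra=-2\sum_\gamma\la t_\gamma u\ell\ra\le0.
\]
Therefore $\ell$ is enforced, and $\ell\succeq0$.

\emph{Size of the coefficients.} Expand the recursion for $\omega_T$ as a sum over chains of terms in which each term reads a variable owned by the previous one. A chain has at most $D+1$ terms. Every term in it except possibly the last reads $O(1)$ variables and has norm $O(1)$, and the last has norm $O(BN)$. There are thus at most $N^22^{O(D)}$ chains, each contributing at most $2^{O(D)}BN$. The weights are integers, so the claim about denominators also follows.
\end{proof}

From now on, $q$ is the function produced by Proposition~\ref{prop:design} for the design under discussion, and $\la\cdot\ra$ is any feasible solution of $(\RK)$.

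\subsection{Circuits}

A \emph{signal} is a variable $w$ together with an affine function $\phi_w$, called its \emph{flag}. We require that, at every point obeying the rules of some bounded set of variables, $\phi_w\ge0$, and $\phi_w<1$ implies $w\in\{0,1\}$. The complement of a signal is a signal with the same flag. The constants $0$ and $1$ count as signals with flag zero.

A \emph{gate} on an affine function $s$ of bounded norm in boundedly many variables consists of three test variables $w^+,w,w^-$ with
\[
g_{w^+}=\tfrac14-s,\qquad g_w=\tfrac12-s,\qquad g_{w^-}=\tfrac34-s.
\]
Their rules imply $w^-\le w\le w^+$. They also imply that $w^+=1$ and $w^-=0$ if $0<w<1$. So the \emph{output} $w$ is a signal with flag $\phi_w=w^+-w^-$. If $s$ takes an integer value, all three variables equal the indicator of $s\ge1$, and the flag is zero. For example, the gate on $m+m'-1$ computes the conjunction of two signals.

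A \emph{circuit} starts from some input signals and adds gates on integer affine functions of earlier signals. Let $\Theta$ be the sum of the flags of the inputs. We write $\ell\succeq_\Theta0$ if $\ell+C\Theta\succeq0$ for some $C\ge0$. A \emph{gate inequality} is an affine function of bounded norm on a bounded set of signals that is nonnegative at all binary values consistent with the gates contained in that set.

\begin{lemma}\label{lem:circuit}
Given a circuit with $s$ signals and a list of gate inequalities, one can add $O(1)$ local inequalities per signal and per gate inequality so that, for some $C=2^{O(s)}$,
\begin{enumerate}
\item[(i)] $0\preceq\phi_w\preceq C\Theta$ for every signal $w$;
\item[(ii)] $\ell+C\Theta\succeq0$ for every listed gate inequality $\ell$;
\item[(iii)] $\la mw\bar w\ra\le C\la m\Theta\ra$ for every literal $m$ and every signal $w$ that is the output of a gate.
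\end{enumerate}
\end{lemma}

\begin{proof}
Each $\phi_w$ is a local inequality. So is $\sum_{w'}\phi_{w'}-\phi_w$, where $w'$ ranges over the inputs of a gate of the circuit with output $w$. Indeed, if the sum is less than one, then these inputs are binary and $\phi_w=0$. Induction along the circuit gives (i).

Similarly, $\ell+\|\ell\|\sum_w\phi_w$ is a local inequality, where $w$ ranges over the set of signals associated with $\ell$. With (i), this gives (ii).

For (iii), we first note that $\la w(1-w^+)\ra=0$. Otherwise, by \eqref{mean} and Proposition~\ref{prop:design}(i), the argument of the gate would be both at least $\frac12-\rho$ and at most $\frac14+\rho$ at the mean given $w(1-w^+)$. Next, the local inequality $w-w^-$ gives $\bar w\preceq(1-w^+)+\phi_w$. Multiplying by $mw$ yields $\la mw\bar w\ra\le\la mw\phi_w\ra\le\la m\phi_w\ra$, and (i) applies.
\end{proof}

The next lemma lets the relaxation use the fact that no integer lies strictly between $-1$ and $0$.

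\begin{lemma}\label{lem:count}
Let $H$ be an integer affine function of the input signals, and let $R\ge2$ be a power of two with $R>\|H\|$. There is a circuit of depth $O(\log R)$, with $O(R)$ gates and gate inequalities, and an output $w$ such that
\[
H+R\bar w\succeq_\Theta0,\qquad\qquad -1-H+Rw\succeq_\Theta0.
\]
\end{lemma}

\begin{proof}
Write $R=2^{r-1}$. Then $H+R$ is a sum of $2^r-1$ signals, each of which is an input, the complement of an input, or a constant.

A full adder on signals $a,b,c$ consists of the gate on $a+b+c-1$, with output $c'$, and the gate on $a+b+c-2c'$, with output $a'$. The identity $a+b+c=a'+2c'$ is a pair of gate inequalities. To add $2^j-1$ signals in binary, recursively add two groups of $2^{j-1}-1$ signals. Then combine the results by a ripple-carry adder with $j-1$ full adders, using the remaining signal as the initial carry. In total this uses $2^r-r-1$ full adders. The $i$th digit at stage $j$ has depth $O(i+j)$.

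Let $w_0,\dots,w_{r-1}$ be the final digits, and put $w=w_{r-1}$ and $A=\sum_{i<r-1}2^iw_i$. A linear combination of the adder identities gives $\pm(H+R-A-Rw)\succeq_\Theta0$. Both assertions follow from $0\preceq A\preceq R-1$.
\end{proof}

\section{Comparison with the Lasserre Hierarchy}\label{sec:main}

We now describe a system of parity equations that the Lasserre hierarchy cannot refute. We turn it into a quadratic program, study the approximate KKT points of that program, and prove the main theorem.

\subsection{Equations on a Square Complex}

We use the complex of~\cite{DHLV}. Let $G$ be a group of order $n$ with a symmetric generating set $A$ of size $\Delta$. The vertex set is $G\times\{00,10,11,01\}$. For each $g\in G$ and $a,b\in A$ there is a square with corners
\[
(g,00),\quad(ag,10),\quad(agb,11),\quad(gb,01),
\]
and the edges are the sides of these squares. The squares at a vertex form a $\Delta\times\Delta$ array indexed by $(a,b)$. The $2\Delta$ edges at that vertex correspond to the rows and columns of the array.

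Row edges carry a linear code $\mathsf C_1\subseteq\mathbb F_2^\Delta$, and column edges carry a linear code $\mathsf C_2\subseteq\mathbb F_2^\Delta$. The coordinates of a codeword on an edge are indexed by the squares containing that edge. Let $\mathsf Y$ be the space of matrices with rows in $\mathsf C_1$ and columns in $\mathsf C_2$. A \emph{labeling} assigns a label $Y_v\in\mathsf Y$ to each vertex $v$. Given a codeword $\beta_e$ for each edge, the labeling \emph{satisfies} the edge $e=uv$ if
\begin{equation}\label{xor}
Y_u|_e+Y_v|_e=\beta_e,
\end{equation}
where $Y|_e$ is the row or column of $Y$ corresponding to $e$. Otherwise it \emph{violates} $e$.

\begin{proposition}[\cite{DHLV,HL}]\label{prop:complex}
There are constants $\Delta$ and $\alpha\ge8\lambda+16$, where $\lambda=2\sqrt\Delta$, and codes $\mathsf C_1,\mathsf C_2$ such that, for infinitely many $n$, one can choose $G$, $A$, and $\beta$ with the following properties.
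\begin{enumerate}
\item[(i)] The nontrivial eigenvalues of the Cayley graph of $(G,A)$ have absolute value at most $\lambda$.
\item[(ii)] Both codes have distance at least $\alpha$. If $Z$ has its rows in $\mathsf C_1$ and $Z'$ has its columns in $\mathsf C_2$, then there is $Y\in\mathsf Y$ such that the number of nonzero rows of $Z+Y$ plus the number of nonzero columns of $Z'+Y$ is at most $1/\alpha$ times the number of nonzero entries of $Z+Z'$.
\item[(iii)] The four bits that $\beta$ places on any square sum to zero, but no labeling satisfies all edges.
\item[(iv)] For some $d_0=\Omega(n)$, there is a linear functional $\widetilde{\mathbb E}$ on the real functions of degree at most $2d_0$ in the bits of a labeling such that $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}h^2\ge0$ whenever $\deg h\le d_0$, and $\widetilde{\mathbb E}$ vanishes on the indicator that any given edge is violated.
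\end{enumerate}
\end{proposition}

Here (i) holds for the Ramanujan graphs of~\cite{LPS}. Random codes of rates about $1/4$ and $3/4$, as well as their duals, satisfy (ii) with $\alpha=\Omega(\Delta)$; see~\cite[Theorem 1.2 and Section 2.6]{DHLV} and also~\cite{KP}. A dimension count gives (iii), because the first cohomology has dimension at least $-n(\Delta-2\dim\mathsf C_1)(\Delta-2\dim\mathsf C_2)>0$. For large $\Delta$, the complex is a small-set boundary and coboundary expander~\cite{DHLV}. Then (iv) follows from~\cite[Theorem 6.4]{HL}, applied to the parity equations \eqref{xor}.

\begin{lemma}\label{lem:improve}
Given a labeling, let $d_u$ be the number of violated edges at $u$. Any vertex $v$ can be relabeled so that at most $\alpha^{-1}\sum_{u\sim v}d_u$ edges at $v$ are violated.
\end{lemma}

\begin{proof}
The residuals $\beta_e+Y_u|_e+Y_{u'}|_e$ of the edges $e=uu'$ sum to zero on each square. Arrange the residuals of the row edges at $v$ in a matrix $Z$, and those of the column edges in $Z'$. A square on which $Z+Z'$ is nonzero has a violated side that does not contain $v$. This side is an edge at a neighbor $u$ of $v$, and together with $u$ it determines the square. So $Z+Z'$ has at most $\sum_{u\sim v}d_u$ nonzero entries. Add the matrix $Y$ from Proposition~\ref{prop:complex}(ii) to the label of $v$.
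\end{proof}

We need two further facts. First, let $M$ be the adjacency matrix of the graph on the $4n$ vertices. Subtracting $\Delta/n$ from all entries in the blocks between adjacent vertex classes leaves a matrix $M'$ of spectral norm at most $2\lambda$. Round the columns of $(2\lambda I-M')^{1/2}$ to multiples of $n^{-3}$. For large $n$, this gives vectors $s_1,\dots,s_{4n}$ with bounded entries such that
\begin{equation}\label{spectral}
M\le2\lambda I-\sum_js_js_j^\top+\frac{\Delta+1}{n}\mathbf 1\mathbf 1^\top\quad\text{entrywise}.
\end{equation}

Second, the linear system \eqref{xor} has no solution. Hence there are linear functionals $\xi_e$ on the edge codes such that, over $\mathbb F_2$,
\begin{equation}\label{dual}
\sum_e\xi_e(\beta_e)=1,\qquad\qquad\sum_{e\ni v}\xi_e(Y|_e)=0\quad\text{for all $v$ and all $Y\in\mathsf Y$}.
\end{equation}

\subsection{The Quadratic Program}

Define the constants
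\[
\rho=\frac1{24\Delta},\quad\eta=4\rho,\quad\mu=\frac1{50\Delta^3},\quad K=\frac{2\Delta(2\Delta|\mathsf Y|+1)}\rho,\quad K'=\frac{4(K+1)(4K|\mathsf Y|+1)}\rho .
\]
The original variables are $x_{v,Y}$, for each vertex $v$ and label $Y$, and one more variable $\zeta$. Put
\[
e_v=1-\sum_Yx_{v,Y},\qquad D_v=Ke_v,\qquad W=\sum_vD_v.
\]
We will see that $D_v$ measures the number of violated edges at $v$. Introduce test variables $\tau$, $b_v$, and $\sigma$ with
\[
g_\tau=1-2(K+1)\zeta/\rho,\qquad g_{b_v}=\tfrac12-D_v,\qquad g_\sigma=W+K'n\zeta-\mu n .
\]
The function $f$ of the design is
\begin{equation}\label{deff}
f=\frac\eta K\,\bar\zeta\,g_\sigma+\frac K2\sum_v(e_v-\zeta)^2+\sum x_{u,Y}\,x_{v,Y'},
\end{equation}
where the last sum is over all edges $uv$ and all pairs of labels $(Y,Y')$ that violate $uv$. Note that $\|f\|=O(n)$. Let $x^*$ be the vertex with $\zeta=1$ and all $x_{v,Y}=0$, so that $f(x^*)=0$.

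\begin{lemma}\label{lem:local}
Consider a point of the box with $\tau<1$ that obeys the rule of $\tau$ and the rules of all $x_{u,Y}$ and $b_u$ with $u$ within distance three of a vertex $v$. Then
\begin{enumerate}
\item[(i)] $b_v/4\le D_v\le2\Delta$;
\item[(ii)] $\alpha D_v\le4\sum_{u\sim v}D_u$;
\item[(iii)] if $b_u<1$ for $u=v$ and all $u\sim v$, then $D_v=0$ and $(x_{v,Y})_Y$ is a unit vector. In this case, each of these vertices $u$ has exactly one label with $x_{u,Y}>0$, and these labels satisfy all edges at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_u(Y)\in[0,2\Delta|\mathsf Y|]$ be the partial derivative of the last sum in \eqref{deff} with respect to $x_{u,Y}$. Then
\[
g_{x_{u,Y}}=P_u(Y)-D_u-\eta+(K+\eta)\zeta .
\]
Since $\tau<1$, the rule of $\tau$ gives $(K+\eta)\zeta\le\rho$. Hence, for $u$ within distance three of $v$,
\[
x_{u,Y}>0\ \Longrightarrow\ P_u(Y)\le D_u+5\rho,\qquad\qquad x_{u,Y}<1\ \Longrightarrow\ P_u(Y)\ge D_u+2\rho .
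\]
If $e_u<0$, the first implication applies to some label. If $e_u>0$, the second applies to all labels. Thus $|D_u|\le2\Delta|\mathsf Y|+1$, that is, $|e_u|\le\rho/(2\Delta)$.

Draw labels for these vertices independently, with probabilities $x_{u,Y}/(1-e_u)$. For $u$ within distance two of $v$, let $E_u(Y)$ be the expected number of violated edges at $u$ when $u$ has label $Y$. Then $|P_u(Y)-E_u(Y)|\le\rho$, so
\begin{equation}\label{AB}
x_{u,Y}>0\ \Longrightarrow\ E_u(Y)\le D_u+6\rho,\qquad\qquad x_{u,Y}<1\ \Longrightarrow\ E_u(Y)\ge D_u .
\end{equation}

Call $u$ \emph{mixed} if two of its labels have positive probability. Distinct labels $Y,Y'$ differ in at least $\alpha$ rows and at least $\alpha$ columns, so $E_u(Y)+E_u(Y')\ge2\alpha$. By \eqref{AB},
\begin{equation}\label{mixed}
u\text{ is mixed}\ \Longrightarrow\ D_u\ge\alpha-6\rho\ge\alpha/2 .
\end{equation}
A vertex with $e_u<0$ would be mixed, so $D_u\ge0$. If $D_u>0$, then every $x_{u,Y}$ is less than one and the second part of \eqref{AB} applies. In all cases,
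\begin{equation}\label{best}
0\le D_u\le\min_YE_u(Y)\le2\Delta .
\end{equation}
If $b_v>0$, its rule gives $D_v\ge\frac12-\rho$. This proves (i).

For (ii), let $S=\sum_{u\sim v}D_u$. By \eqref{AB}, the expected value of $\sum_{u\sim v}d_u$ is at most $S+12\Delta\rho=S+\frac12$. Fix an outcome of positive probability in which the sum is at most this number. By Lemma~\ref{lem:improve}, some label $Y$ for $v$ violates $j\le(S+\frac12)/\alpha$ edges in this outcome. As $j$ is an integer, $j\le2S/\alpha$. Only mixed neighbors can have other labels in other outcomes, and by \eqref{mixed} there are at most $2S/\alpha$ of them. Hence $E_v(Y)\le4S/\alpha$, and (ii) follows from \eqref{best}.

For (iii), $b_u<1$ implies $D_u\le\frac12+\rho$, so neither $v$ nor any neighbor is mixed. For the label $Y$ of $v$, the number $E_v(Y)$ is therefore an integer. It is at most $\frac12+7\rho$ by \eqref{AB}, so it is zero. By \eqref{best}, $D_v=0$, and hence $x_{v,Y}=1$.
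\end{proof}

We now complete the design. By Lemma~\ref{lem:local}(iii), each $x_{v,Y}$ is a signal with flag
\[
\phi_v=\tau+b_v+\sum_{u\sim v}b_u .
\]
For a constant $C$ large enough to cover the case $\tau=1$, the same lemma shows that
\begin{equation}\label{L1}
D_v-\tfrac14b_v+C\tau,\qquad4(MD)_v-\alpha D_v+C\tau,\qquad2\Delta\phi_v-D_v+C\tau
\end{equation}
are local inequalities. Here $D$ denotes the vector $(D_v)_v$.

Regard the values of $\xi_e$ as the integers $0$ and $1$, and put $a_{v,e}=\sum_Y\xi_e(Y|_e)\,x_{v,Y}$. For an edge $e=uv$, define
\[
r_e=\begin{cases}a_{u,e}+a_{v,e}-1&\text{if }\xi_e(\beta_e)=1,\\ a_{u,e}-a_{v,e}&\text{if }\xi_e(\beta_e)=0.\end{cases}
\]
By Lemma~\ref{lem:local}(iii) and \eqref{xor}, the rules force $r_e=0$ when $\phi_u,\phi_v<1$. So the functions
\begin{equation}\label{L2}
\pm r_e+C(\phi_u+\phi_v)
\end{equation}
are local inequalities. By \eqref{dual}, we have $\sum_er_e=2H+1$ for an integer affine function $H$ with $\|H\|=O(n)$.

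The design contains the local inequalities \eqref{L1} and \eqref{L2}, and the circuit of Lemma~\ref{lem:count} for $H$, with all $x_{v,Y}$ as inputs and $R=O(n)$. It also contains terminal test variables with the functions $s_j^\top D$ and $e_v-\zeta$. The variable $\sigma$ is terminal as well. The design has $O(n)$ variables, $O(n)$ local inequalities, and depth $O(\log n)$.

\subsection{Comparison of the Two Hierarchies}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for infinitely many $N$, there is a quadratic function $q$ of $N$ variables with
\[
\nu_{\RK}(q)=\nu^*(q)=0\qquad\text{and}\qquad\nu_{\SR_d}(q)\le-cN\quad\text{for all }2\le d\le cN .
\]
Moreover, $\|q\|\le CN$, and the coefficients of $q$ are rational with a common denominator at most $N^C$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:design} to the design above, with $\epsilon=1/\lceil4\|p\|/\rho\rceil$. This gives $q=f+\epsilon p$ in $N=\Theta(n)$ variables, with the stated bounds on its coefficients and with $\nu^*(q)\le0$. Fix a feasible solution of $(\RK)$, and write $[P]=\la\sigma P\ra$ for quadratic $P$. The variable $\sigma$ marks the event that $\zeta$ is small and few edges are violated. We show in three steps that $\la\sigma\ra=0$.

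\emph{Step 1: $[\tau]=0$.} Otherwise, let $\chi$ be the mean given $\sigma\tau$. By \eqref{mean}, $g_\tau(\chi)\le\rho$ and $g_\sigma(\chi)\le0$. The first inequality gives $\zeta\ge\rho/(4(K+1))$ at $\chi$. Since $W\ge-4nK|\mathsf Y|$ on the box, the choice of $K'$ then gives $g_\sigma(\chi)>0$, a contradiction.

Consequently, $[\cdot]$ vanishes on affine multiples of $\tau$. By Lemma~\ref{lem:basic}(iii), we may therefore multiply the functions in \eqref{L1} by each other or by literals inside $[\cdot]$, and drop the terms containing $\tau$. The same applies to $D_v+C\tau\succeq0$.

\emph{Step 2: $[b_v]=0$ for all $v$.} Multiply the second function in \eqref{L1} by $D_v$ and sum over $v$. Then use \eqref{spectral}, together with $[D_uD_v]\ge0$ and $[(s_j^\top D)^2]\ge0$; the latter holds by Lemma~\ref{lem:basic}(ii). We obtain
\begin{equation}\label{s1}
\alpha\sum_v[D_v^2]\le4[D^\top MD]\le8\lambda\sum_v[D_v^2]+\frac{4(\Delta+1)}n[W^2].
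\end{equation}
Since $W+4nC\tau\succeq0$ and $g_\sigma$ is a derivative of $\sigma$, Lemma~\ref{lem:basic}(iii) gives $[Wg_\sigma]\le0$. As $[W\zeta]\ge0$, it follows that
\begin{equation}\label{s2}
[W^2]\le\mu n[W].
\end{equation}
If $[b_v]>0$, then $D_v\ge\frac14$ at the mean given $\sigma b_v$, by \eqref{mean}. Thus $[b_vD_v]\ge[b_v]/4$ in all cases. The first and third functions in \eqref{L1} now give
\begin{equation}\label{s3}
[D_v^2]\ge\tfrac14[b_vD_v]\ge\tfrac1{16}[b_v],\qquad\qquad[W]\le2\Delta(2\Delta+1)\sum_v[b_v].
\end{equation}
Combining \eqref{s1}--\eqref{s3} with $\alpha-8\lambda\ge16$, we find
\[
\sum_v[b_v]\le(\alpha-8\lambda)\sum_v[D_v^2]\le4(\Delta+1)\mu[W]\le48\Delta^3\mu\sum_v[b_v].
\]
Since $48\Delta^3\mu<1$, every $[b_v]$ is zero.

\emph{Step 3: $\la\sigma\ra=0$.} The sum $\Theta$ of the input flags is a nonnegative combination of $\tau$ and the $b_v$, so $[\Theta]=0$. Summing \eqref{L2} over the edges gives $\pm(2H+1)\succeq_\Theta0$. With the output $w$ of Lemma~\ref{lem:count}, we deduce
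\[
R\bar w-\tfrac12\succeq_\Theta0,\qquad\qquad Rw-\tfrac12\succeq_\Theta0 .
\]
Multiply the first relation by $\sigma w$ and the second by $\sigma\bar w$, and add. This gives $\frac12\la\sigma\ra\le2R\la\sigma w\bar w\ra$, and the right-hand side is zero by Lemma~\ref{lem:circuit}(iii).

\emph{Step 4: exactness of $(\RK)$.} By Step 3 and Lemma~\ref{lem:basic}(iii), $\la\bar\zeta g_\sigma\ra=\la\bar\zeta\bar\sigma g_\sigma\ra\ge0$. The squares in \eqref{deff} have nonnegative value by Lemma~\ref{lem:basic}(ii), and the remaining terms are products of literals. Thus $\la f\ra\ge0$. Since also $\la p\ra\ge0$, we conclude that $0\le\nu_{\RK}(q)\le\nu^*(q)\le0$.

\emph{Step 5: the Lasserre bound.} Substitute for $x_{v,Y}$ the indicator that $v$ has label $Y$, and substitute zero for all other variables. Let $L$ be this substitution followed by the functional $\widetilde{\mathbb E}$ of Proposition~\ref{prop:complex}(iv). Each literal becomes a $\{0,1\}$-valued function of degree at most $\dim\mathsf Y$. For a product $P$ of literals, $h^2P$ therefore becomes the square of the image of $hP$. So $L$ is feasible for $(\SR_d)$ whenever $d\dim\mathsf Y\le d_0$.

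Under the substitution, $e_v$ and $\zeta$ vanish, and the last sum in \eqref{deff} counts the violated edges. Hence $L(f)=-\eta\mu n/K$. Each monomial of $p$ has value in $[0,1]$, so $L(\epsilon p)\le\epsilon\|p\|\le1$. Thus $\nu_{\SR_d}(q)\le1-\eta\mu n/K$, which completes the proof for large $n$.
\end{proof}

The parameters in Theorem~\ref{thm:main} are best possible up to constants.
\begin{itemize}
\item By \eqref{level2}, the third level cannot be replaced by the second.
\item The gap of $(\SR_d)$ never exceeds $2\|q\|$.
\item A constant relative gap cannot persist at superlinear levels. To see this, let $q_j$ be the Bernstein polynomial of $q$ of degree $j\ge2$ in each variable. Then $q_j-\nu^*(q)$ is a nonnegative combination of products of $jN$ literals. Also $q_j-q=j^{-1}\sum_iq_{ii}x_i\bar x_i$, where $q_{ii}$ is the coefficient of $x_i^2$. Hence $\nu_{\SR_{jN}}(q)\ge\nu^*(q)-\|q\|/j$.
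\end{itemize}

\section{Comparison with Objective-Independent Relaxations}\label{sec:indep}

We next ask whether some other relaxation could take the place of the optimality conditions. An \emph{objective-independent relaxation} in dimension $N$ is a fixed set $\mathsf K$ of linear functionals on quadratic polynomials that contains the evaluations at all points of the box. Its bound is $\nu(q)=\inf_{L\in\mathsf K}L(q)$. As an infimum of linear functions, this bound is upper semicontinuous in the coefficients of $q$. We say that a bound $\nu$ \emph{dominates} $(\RK)$ if $\nu(q)\ge\nu_{\RK}(q)$ for all $q$.

\subsection{Binary Variables}

Let $f$ be a quadratic function of $x_1,\dots,x_n$, and put $f^\Lambda=f+\Lambda\sum_ix_i\bar x_i$. Let $\hat x_i$ be the output of the gate on $x_i$. In this section, circuits have the signals $\hat x_i$ as their inputs, and $\rho=1/10$. Their local inequalities use no rule of an original variable, so they do not depend on $\Lambda$.

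\begin{lemma}\label{lem:penalty}
Suppose that a circuit and a list of gate inequalities imply $\la f(\hat x)\ra\ge\gamma-C\la\Theta\ra$ through Lemma~\ref{lem:circuit}. Let $N$ be at least the number of variables that Proposition~\ref{prop:design} uses for this circuit. If $\nu$ is upper semicontinuous and dominates $(\RK)$ in dimension $N$, then $\nu(f^\Lambda)\ge\gamma$ for all $\Lambda\ge16(C+\|f\|)$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:design} with $f^\Lambda$ as the function of the design, and put $\theta=\sum_i\la x_i\bar x_i\ra$. Let $w$ be one of the three variables of the gate on $x_i$. By part (i) of the proposition, $w$ has a derivative $g$ with $\frac18-x_i\le g\le\bar x_i-\frac18$ on the box. From $\la\bar x_iwg\ra\le0\le\la x_i\bar wg\ra$ we obtain
\[
\la\bar x_iw\ra\le8\la x_i\bar x_i\ra,\qquad\qquad\la x_i\bar w\ra\le8\la x_i\bar x_i\ra .
\]
Since $x_i-w=x_i\bar w-\bar x_iw$, we have $|\la m(x_i-w)\ra|\le8\la x_i\bar x_i\ra$ for every literal $m$, and also for $m=1$. Therefore $\la\Theta\ra\le16\theta$ and $|\la f(x)-f(\hat x)\ra|\le16\|f\|\theta$. It follows that $\la f^\Lambda\ra\ge\gamma$.

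Thus $\nu(f^\Lambda+\epsilon p)\ge\nu_{\RK}(f^\Lambda+\epsilon p)\ge\gamma$ for all small $\epsilon>0$. Let $\epsilon$ tend to zero.
\end{proof}

\subsection{Semidefinite Relaxations}

We use the following result of Lee, Raghavendra, and Steurer~\cite[Theorems 3.8 and 5.3]{LRS}. Let $n$ be odd and $N\ge n^7$. For an $n$-element set $\mathsf S\subseteq\{1,\dots,N\}$, put
\[
H_{\mathsf S}=\sum_{i\in\mathsf S}x_i-\frac{n+1}2,\qquad\qquad f_{\mathsf S}=H_{\mathsf S}(H_{\mathsf S}+1).
\]
Then the matrix with entries $f_{\mathsf S}(x)$, indexed by $\mathsf S$ and $x\in\{0,1\}^N$, has positive semidefinite rank $2^{\Omega(n)}$.

\begin{theorem}\label{thm:sdp}
Suppose that an objective-independent relaxation $\mathsf K$ in dimension $N$ dominates $(\RK)$ and is the projection of the solution set of an $r\times r$ linear matrix inequality. Then $r\ge2^{\Omega(N^{1/7})}$.
\end{theorem}

\begin{proof}
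Let $n$ be the largest odd integer with $n^7\le N$. Fix $\mathsf S$, and apply Lemma~\ref{lem:count} to $H=H_{\mathsf S}(\hat x)$. This needs $O(n)$ further variables, which we place outside $\mathsf S$. For a suitable $C$, both
\[
\ell=H+R\bar w+C\Theta\qquad\text{and}\qquad\ell'=-1-H+Rw+C\Theta
\]
are $\succeq0$. By Lemma~\ref{lem:basic}(iii), the polynomial $w\ell(\ell+1)+\bar w\ell'(\ell'+1)$ has nonnegative value. It differs from $H(H+1)$ by an affine multiple of $w\bar w$ and a quadratic multiple of $\Theta$. By Lemma~\ref{lem:circuit}, these have absolute value at most a fixed multiple of $\la\Theta\ra$. Lemma~\ref{lem:penalty} therefore shows that $L(f_{\mathsf S}^\Lambda)\ge0$ for all $L\in\mathsf K$ when $\Lambda$ is large.

At a binary point $x$, this valid inequality has slack $f_{\mathsf S}(x)$. By the factorization theorem for semidefinite lifts (see, e.g.,~\cite{FGPRT}), the matrix of these slacks has positive semidefinite rank at most $r+1$. The result quoted above completes the proof.
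\end{proof}

\subsection{Polynomial-Time Bounds}

An \emph{extended resolution} refutation of a Boolean formula in conjunctive normal form is a resolution refutation that may also use clauses defining new variables as conjunctions of two earlier literals. This proof system is polynomially equivalent to extended Frege.

\begin{theorem}\label{thm:er}
Suppose that a bound $\nu$ satisfies $\nu_{\RK}\le\nu\le\nu^*$, is upper semicontinuous in each dimension, and can be computed to within $1/4$ in polynomial time for rational $q$. Then one can distinguish, in time polynomial in $s$, satisfiable 3-CNF formulas of size at most $s$ from those with an extended resolution refutation of size at most $s$. Consequently, Blum integers can be factored by polynomial-size circuits.
\end{theorem}

\begin{proof}
Given a formula $\Phi$, introduce a variable $t_{E,m}$ for each clause $E$ and each literal $m\in E$. Define
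\[
f=\sum_{E\in\Phi}f_E,\qquad\qquad f_E=\Bigl(1-\sum_{m\in E}t_{E,m}\Bigr)^2+\sum_{m\in E}t_{E,m}\,\bar m .
\]
At binary points, $f_E\ge0$, and $f_E\ge1$ if $E$ is false. If $\Phi$ is satisfiable, then $\nu(f^\Lambda)\le\nu^*(f^\Lambda)=0$ for all $\Lambda\ge0$.

Now suppose that $\Phi$ has a refutation of size at most $s$. Identify each variable of $f$ with its input signal, and build a circuit of conjunction gates that computes
\begin{itemize}
\item each extension variable, and each quadratic monomial of $f$;
\item for each clause $E$ of $\Phi$ or of the refutation, the indicator $o_E$ that $E$ is false, using a chain of gates (with $o_E=1$ for the empty clause);
\item the indicator $\sigma$ that all clauses of $\Phi$ are true, using a chain of gates.
\end{itemize}
Adding gate inequalities along the chains gives
\[
o_E\preceq_\Theta\bar m\ \ (m\in E),\qquad1\preceq_\Theta o_E+\sum_{m\in E}m,\qquad\sigma\preceq_\Theta\bar o_E\ \ (E\in\Phi),\qquad1\preceq_\Theta\sigma+\sum_{E\in\Phi}o_E .
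\]
Write $P\lesssim P'$ if $\la P-P'\ra\le2^{s^{O(1)}}\la\Theta\ra$. By Lemma~\ref{lem:circuit}(iii), $m\bar m\lesssim0$ for every signal $m$. Hence $o_Em\lesssim0$ for $m\in E$.

We claim that $\sigma o_E\lesssim0$ for every clause of the refutation. For $E\in\Phi$, we have $\sigma o_E\lesssim\bar o_Eo_E\lesssim0$. For a clause defining an extension variable, $-o_E$ is a gate inequality. If $E$ is the resolvent of $E_1$ and $E_2$, add the second relation above for $E_1$ and for $E_2$. The resolved literals sum to one, so
\[
1\preceq_\Theta o_{E_1}+o_{E_2}+2\sum_{m\in E}m .
\]
Multiplying by $\sigma o_E$ gives $\sigma o_E\lesssim\sigma o_{E_1}+\sigma o_{E_2}$. The error bound grows by at most a constant factor at each of the at most $s$ steps, which proves the claim. The empty clause gives $\sigma\lesssim0$, and thus $1\lesssim\sum_{E\in\Phi}o_E$.

Let $w$ be the conjunction of two signals $m$ and $m'$. Multiply the gate inequalities $m+m'-1\le w\le m'$ by $m$, and $w\le m$ by $\bar m$. This shows that $mm'\lesssim w\lesssim mm'$. After each quadratic monomial is replaced by its gate, $f_E-o_E$ becomes a gate inequality. Therefore $1\lesssim f$.

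By Lemma~\ref{lem:penalty}, there is an absolute constant $C$ such that $\nu(f^\Lambda)\ge1$ when $\Lambda=2^{s^C}$ and $f^\Lambda$ is viewed in dimension $N=s^C$. This instance can be written down without knowing the refutation. One evaluation of $\nu$ thus distinguishes the two cases.

Such an algorithm gives feasible interpolation for extended Frege. Indeed, take a refutation of the conjunction of two formulas and fix their shared variables. If one formula is then satisfiable, substituting a satisfying assignment leaves a short refutation of the other. Bonet, Pitassi, and Raz~\cite{BPR} proved that feasible interpolation for Frege systems, and hence for extended Frege, yields polynomial-size circuits for factoring Blum integers; see also~\cite{KrP}.
\end{proof}

The bound $\nu_{\RK}$ is itself computable in polynomial time. Theorem~\ref{thm:er} does not apply to it because it is not upper semicontinuous: its feasible region depends on $q$, and a term of vanishing weight can keep its full effect on the bound.

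\section{Concluding Remarks}\label{sec:conc}

The redundancy of optimality conditions established in~\cite{Y} ends at the second level. At the third level, they can turn a linear program of cubic size into an exact relaxation of instances on which the plain Lasserre hierarchy needs exponential size even to approximate the optimal value. Moreover, neither lower bounds for the plain hierarchies nor extension complexity bounds carry over automatically to relaxations that contain the KKT system.

Our instances are built for this purpose, and the constants in Theorem~\ref{thm:main} are far too large to matter in computation. It would be useful to know which classes of quadratic programs arising in applications benefit from the third level. We used only first-order conditions, so the question in~\cite{Y} about second-order conditions at the second level is not addressed here.

\end{document}
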